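# The Set Returned by Mean Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The *mean prediction* (MP) algorithm for active set ordering returns the $k$ inputs with the largest final posterior mean, yet its known guarantee concerns only the average of its earlier predictions. We ask how good the returned set is. For $k=1$, this includes the inference regret of GP-UCB. For every kernel, we show that slightly widened confidence intervals give the returned set the same rate as the average. For Matérn-$\nu$ kernels, the returned set is polynomially better than that rate. On a finely discretized $d$-dimensional torus, its regret is $O(T^{-\nu/(2\nu+d)}\log T)$, which is minimax optimal up to the logarithm. This holds with the standard confidence width in every dimension, for all $k$ when $\nu\le 3/2$ and for GP-UCB when $\nu\le 5/2$. For every other $\nu$, a larger width suffices. No forced exploration, batching or sample splitting is used.

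## 1 Introduction

When an expensive blackbox function has been evaluated $T$ times with noise, the usual way to report its best inputs is to sort the posterior mean of a *Gaussian process* (GP). Nguyen et al. [11] build their *mean prediction* (MP) algorithm on this rule. MP predicts the top-$k$ set from the posterior mean and samples an input whose place in that prediction is in doubt. For $k=1$, one of its four sampling rules is GP-UCB [13]. Their Theorem 4.4 bounds the sum of the regrets of the first $T$ predictions. Their Algorithm 1, however, returns prediction number $T+1$, which that sum does not control.

This paper bounds the regret of the returned set when the function is a fixed element of a *reproducing kernel Hilbert space* (RKHS). There are two obstacles. First, the posterior mean keeps moving after a good prediction has been certified, and it may promote an input that is still very uncertain. One can avoid this by returning the best certified earlier prediction, as in [5], but this changes the output and gives a bound proportional to the confidence width. Second, the same noise determines both the sampling inputs and the prediction. The usual confidence bounds pay a factor $\sqrt{\gamma_T}$ for this dependence, where $\gamma_T$ is the maximum information gain. The factor is necessary for general kernels and adaptive designs [7, 10].

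The closest work is by Kim, Hong and Lee [9], who study the maximizer of the final posterior mean. They mix an arbitrary acquisition function with forced exploration. For Matérn kernels they obtain regret $\tilde O(T^{-(2\nu-d)/(4\nu+2d)})$ with a fixed regularizer and $\tilde O(T^{-\nu/(2\nu+2d)})$ with a tuned one. The minimax exponent is $\nu/(2\nu+d)$ [12]. Uncertainty sampling attains it [15], but ignores the observations when choosing inputs. For GP-UCB, Wang and Zhang [17] show, under coverage and growth assumptions, that polynomially growing widths make the cumulative regret of the *sampling inputs* polynomially suboptimal.

Our main contribution is that the *returned set* can be optimal even with such widths. We begin with general kernels in Sec. 3. There we show that the future movement of the posterior mean obeys essentially the same bound as its error (Lemma 3.2). This gives both rates of [9] without forced exploration, for every $k$ (Theorem 3.3). In Sec. 4, we show that MP makes the posterior variance small around the inputs that it misorders most. For Matérn kernels, this shields those inputs from distant noise (Lemma 4.2) and removes the factor $\sqrt{\gamma_T}$ (Theorem 4.3). The optimal rate is proved on the torus and, under a margin condition at the boundary, on the cube.

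## 2 Preliminaries and Problem Statement

### 2.1 Top-$k$ Set and Regret

Let $\mathcal X$ be a set of $n$ inputs, let $1\le k<n$, and let $f_{(1)}\ge\dots\ge f_{(n)}$ be the sorted values of $f$ on $\mathcal X$. Following [11], the regret of a set $S$ of size $k$ is
$$r(S)\triangleq\max\Big\{0,\ \max_{x\in S,\ x'\in\mathcal X\setminus S}f(x')-f(x)\Big\}.$$
For $S=\{x\}$, this is $f_{(1)}-f(x)$.

### 2.2 Gaussian Process

Let $\kappa$ be a kernel on a set containing $\mathcal X$, with $\kappa(x,x)\le1$ and RKHS $H$. We assume $\|f\|_H\le B$, where $B>0$. Iteration $t$ selects $x_t\in\mathcal X$ and observes $f(x_t)+\epsilon_t$, where $\epsilon_t\sim\mathcal N(0,\varsigma^2)$ is independent of $x_t$ and the past. Let $\mu_t$ and $\sigma_t^2$ be the posterior mean and variance after $t-1$ observations, computed with regularizer $\lambda>0$. Write
$$e_t\triangleq\mu_t-f,\qquad w_t\triangleq\sigma_t(x_t),\qquad a\triangleq\varsigma/\sqrt\lambda .$$
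For $v,v'\in H$, define
$$\langle v,v'\rangle_t\triangleq\langle v,v'\rangle_H+\frac1\lambda\sum_{i<t}v(x_i)v'(x_i),\qquad M_t(v)\triangleq\frac1\lambda\sum_{i<t}\epsilon_iv(x_i).$$
The variational formula for the variance and the normal equation of ridge regression are
$$\sigma_t(z)=\sup_{v\ne0}\frac{|v(z)|}{\|v\|_t},\qquad \langle e_t,v\rangle_t=M_t(v)-\langle f,v\rangle_H. \tag{1}$$

For a list $D$ of inputs with kernel matrix $K_D$, let $I(D)\triangleq\frac12\log\det(\mathrm{Id}+K_D/\lambda)$. Let $\gamma_t$ be its maximum over lists of $t$ inputs from $\mathcal X$, with repetitions allowed. Let $I_t(A)$ be its value on those of $x_1,\dots,x_{t-1}$ that lie in $A$, and let $I_t\triangleq I_t(\mathcal X)$.

The chain rule gives $I(D)=\frac12\sum_j\log(1+\tilde\sigma_j^2/\lambda)$, where $\tilde\sigma_j^2$ is the variance at the $j$-th entry given the preceding entries. Hence $I$ is monotone and subadditive, and every sublist $D=(x_i)_{i\in\mathcal I}$ of the sampling inputs satisfies
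$$\sum_{i\in\mathcal I}w_i^2\le2(1+\lambda)I(D). \tag{2}$$

The next lemma is the self-normalized inequality of [1, 18], applied to the features $\kappa(x_i,\cdot)\mathbb 1_{x_i\in A}$.

**Lemma 2.1.** *Fix a set $A$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t$ and all $v\in H$ vanishing on $\mathcal X\setminus A$,*
$$|M_t(v)|\le a\sqrt{2I_t(A)+2\log(1/\delta)}\ \|v\|_t .$$

Taking $A=\mathcal X$ and using (1), with probability at least $1-\delta$, for all $t$,
$$\|e_t\|_t\le B+a\sqrt{2I_t+2\log(1/\delta)}\le b_t\triangleq B+a\sqrt{2\gamma_{t-1}+2\log(1/\delta)}. \tag{3}$$
In particular, $|e_t|\le b_t\sigma_t$. We call $b_t$ the *standard width*.[^1]

[^1]: Lemma 2.2 of [11], quoted from [3], has an extra $+2$ under the root and the multiplier $\varsigma$, which corresponds to $\lambda=1$. We read it with the multiplier $a$. Their width is then at least $b_t$.

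### 2.3 Mean Prediction

MP uses the intervals $\mu_t\pm\omega_t\sigma_t$, where the deterministic width $\omega_t$ is denoted $\beta_t^{1/2}$ in [11]. Its prediction $S_t$ is a top-$k$ set of $\mu_t$. By Lemma 4.3 of [11], each of its four sampling rules satisfies
$$\omega_t\big(\sigma_t(x)+\sigma_t(x')\big)\le\mu_t(x)-\mu_t(x')+2\omega_tw_t\qquad\forall x\in S_t,\ x'\in\mathcal X\setminus S_t. \tag{4}$$
In particular, GP-UCB satisfies (4) with $k=1$. We use no other property of the sampling rule. Our problem is to bound $r(S_{T+1})$.

## 3 The Returned Set: General Kernels

### 3.1 Crossing the Cut

Consider a function that stays well inside the confidence intervals of some iteration. It can disagree with that iteration's prediction only at inputs of small variance (proof in Appendix A).

**Lemma 3.1.** *Let $\theta\in(0,1]$, and let $g:\mathcal X\to\mathbb R$ satisfy $|g-\mu_s|\le(1-\theta)\omega_s\sigma_s$.*

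*(i) If $S$ is a top-$k$ set of $g$, then $\sigma_s\le2w_s/\theta$ on the symmetric difference $S\triangle S_s$.*

*(ii) Every $z\in\mathcal X$ satisfies*
$$\theta\sigma_s(z)\le2w_s+\max\{g(z)-g_{(k+1)},\ g_{(k)}-g(z)\}/\omega_s .$$

### 3.2 Drift of the Prediction

We will apply Lemma 3.1 both to $f$ and to the future mean $\mu_{T+1}$. Bounding $\mu_{T+1}-\mu_s$ by the triangle inequality would require doubling the width. The next lemma avoids this (proof in Appendix B). Let
$$\bar b_t\triangleq B+a\sqrt{2\gamma_t+4\log((t+1)/\delta)} .$$

**Lemma 3.2 (Drift).** *Fix $T$. With probability at least $1-\delta$, for all $s\le T+1$, both $\|e_s\|_s\le\bar b_T$ and $\|\mu_{T+1}-\mu_s\|_s\le\bar b_T$.*

### 3.3 Regret

The two lemmas give the following bound (proof in Appendix C).

**Theorem 3.3.** *Let $\eta\in(0,1]$, and suppose $\omega_t\ge(1+\eta)\bar b_t$ for all $t$. For each $T$, with probability at least $1-\delta$,*
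$$r(S_{T+1})\le\Delta_T\triangleq34\,\eta^{-3/2}\,\bar b_T\sqrt{(1+\lambda)\gamma_T/T}.$$

**Remark 3.4 (Wide intervals).** The averaged bound of [11] is proportional to $\omega_T$. In contrast, $\Delta_T$ does not grow when the intervals are widened further.

**Remark 3.5 (Inference regret of GP-UCB).** For Matérn kernels, $\gamma_T=\tilde O((T/\lambda)^{d/(2\nu+d)})$ [16, 18]. Hence $\Delta_T=\tilde O(T^{-(2\nu-d)/(4\nu+2d)})$ for fixed $\lambda$, and $\Delta_T=\tilde O(T^{-\nu/(2\nu+2d)})$ for $\lambda=T^{d/(2\nu+2d)}$. These are the rates that [9] obtains by forcing a constant fraction of the evaluations to explore. Our bound has no explicit dependence on $n$. For GP-UCB, its proof also applies to compact domains with continuous kernels.

## 4 The Returned Set: Matérn Kernels

### 4.1 Setting

Let $p\triangleq2\nu+d$. We consider two settings:

- the torus, $\Omega=G=\mathbb R^d/\mathbb Z^d$;
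- the cube, $\Omega=[0,1]^d\subset G=\mathbb R^d$.

The Matérn kernel on $G$ has spectral density proportional to $(\ell^{-2}+|\xi|^2)^{-p/2}$ and satisfies $\kappa(x,x)=1$; see [2] for the torus. We write $\mathbb B(y,R)$ for a ball in $G$. The finite domain $\mathcal X\subset\Omega$ is assumed to satisfy
$$\sup_{z\in\Omega}\min_{x\in\mathcal X}\|\kappa(z,\cdot)-\kappa(x,\cdot)\|_H\le T^{-1/2}. \tag{5}$$
A grid of size polynomial in $T$ suffices, as does any superset of it.

Fix $\rho_0\in(0,1/4]$ and let $L\triangleq\log(eT/\delta)$. From now on, $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\nu,d,\ell,\lambda,\varsigma,B,\rho_0$ and the parameters $\alpha,c_0,\eta$ below. They do not depend on $\mathcal X,k,f,T$ or $\delta$.

### 4.2 A Local Confidence Bound

We first bound the information gathered inside a ball (proof in Appendix E). Local information gains were used in [8], where a separate GP is fitted on each cell of a partition. MP fits a single GP.

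**Lemma 4.1.** *Let $D$ be a list of $N\le T$ inputs in a ball of radius $R$.*

*(i) $I(D)\le CL\big(1+(NR^{2\nu})^{d/p}\big)$.*

*(ii) If $D$ is a sublist of the sampling inputs on which $w_i\ge w>0$, then $I(D)\le CL(1+R/w^{1/\nu})^d$.*

The next lemma replaces the global information gain by a local one, provided that the variance is small around the input of interest (proof in Appendix F).

**Lemma 4.2 (Local confidence bound).** *There are a constant $\varepsilon_0>0$ and an event $\mathcal E$ of probability at least $1-2\delta$ on which (3) and the following statement hold. Let $t\le T+1$, $y\in\Omega$ and $T^{-1/\nu}\le\rho\le\rho_0$. If*
$$\sigma_t(z)\le\varepsilon_0\max\{\rho,|z-y|\}^\nu\qquad\forall z\in\mathbb B(y,\rho_0), \tag{6}$$
*then*
$$e_t(y)^2\le C\sigma_t(y)^2\Big(L+\sup_{R\ge\rho}(\rho/R)^d\,I_t(\mathbb B(y,R))\Big).$$

The proof uses a Caccioppoli inequality with a nonlocal tail, a standard tool for fractional elliptic equations [4]. Energy decay was used in a related way to localize kernel interpolation on quasi-uniform points [6]. The design here is adaptive and may be far from uniform.

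### 4.3 Regret

Choose $\alpha\in(0,\nu)$ with $\alpha\le1$. If $k=1$, any $\alpha\in(0,\nu)$ with $\alpha\le2$ is allowed. Define
$$q\triangleq\begin{cases}(\nu-\alpha)/(2\nu+d)&\text{if }2\nu\ge d,\\ (\nu-\alpha)/(2\nu)&\text{if }2\nu<d.\end{cases}$$

**Theorem 4.3.** *Assume (5), $T\ge CL^C$, and $\omega_t\ge c_0t^q$ for all $t\le T$, where $c_0>0$. Assume also one of the following.*

*(a) $\Omega$ is the torus and $\omega_t\ge b_t$ for all $t$.*

*(b) $\Omega$ is the cube, $\omega_t\ge(1+\eta)\bar b_t$ for all $t$, and $|f(x)-f_{(k)}|>\Delta_T$ for every $x\in\mathcal X$ within distance $\rho_0$ of the boundary.*

*Then, with probability at least $1-3\delta$,*
$$r(S_{T+1})\le C\log(eT/\delta)\ T^{-\nu/(2\nu+d)} .$$

The proof is in Appendix G. Appendix D shows that $b_t\ge ct^{d/(2p)}$, so the condition $\omega_t\ge c_0t^q$ is automatic whenever $q\le d/(2p)$.

**Corollary 4.4 (Standard width).** *On the torus, under (5) and for $T\ge CL^C$, every width $\omega_t\ge b_t$ gives the bound of Theorem 4.3 in each of these cases:*

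- *$\nu\le\min\{2,\,1+d/2\}$, for every $k$;*
- *$\nu\le\min\{4,\,2+d/2\}$, for $k=1$, which includes GP-UCB.*

*In every dimension, these ranges include $\nu\le3/2$ and $\nu\le5/2$, respectively.*

**Remark 4.5 (Lower bound).** In setting (a), for every $k$ and every algorithm, some $f$ with $\|f\|_H\le B$ forces regret at least $cT^{-\nu/(2\nu+d)}$ with probability at least $1/8$. This follows from the bump argument of [12] (Appendix H). Thus Theorem 4.3(a) is optimal up to its logarithm.

**Remark 4.6 (Cumulative regret).** In setting (a), the event $\mathcal E$ serves all horizons up to $T$ at once. Since $r(S)\le2B$ for every $S$,
$$\sum_{t\le T}r(S_t)=\tilde O\big(T^{(\nu+d)/(2\nu+d)}\big).$$
For the standard width, Theorem 4.4 of [11] gives $\tilde O(T^{(2\nu+3d)/(4\nu+2d)})$. That bound is not sublinear when $d\ge2\nu$, for example for the Matérn-3/2 kernel in three dimensions.

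**Remark 4.7 (Multiple set ordering).** Algorithm 2 of [11] satisfies (4) for each of its cuts $k_1,\dots,k_m$, and our probability events do not depend on $k$. Our bounds therefore hold for all of its cuts simultaneously.

## 5 Conclusion

With slightly widened intervals, the set returned by MP is as good as its averaged guarantee suggests, for every kernel. For the common Matérn kernels covered by Corollary 4.4, it is minimax optimal on the torus up to a logarithm, with no change to the algorithm. We have not settled three cases: $\eta=0$ for general kernels, the optimal rate when the cut reaches the boundary of a cube, and the optimal rate with the standard width for all $\nu$.

## A Proof of Lemma 3.1

By (4) and the assumption on $g$, for $x\in S_s$ and $x'\notin S_s$,
$$\theta\omega_s\big(\sigma_s(x)+\sigma_s(x')\big)\le g(x)-g(x')+2\omega_sw_s .$$

For (i), the sets $S_s\setminus S$ and $S\setminus S_s$ have equal size. Any $x$ in the first and $x'$ in the second satisfy $g(x)\le g(x')$, so the display bounds both standard deviations.

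For (ii), if $z\in S_s$, pair it with some $x'\notin S_s$ that has $g(x')\ge g_{(k+1)}$. If $z\notin S_s$, pair it with some $x\in S_s$ that has $g(x)\le g_{(k)}$. These partners exist because $|S_s|=k$. ∎

## B Proof of Lemma 3.2

Let $t=T+1$ and $\Lambda=\log((T+1)/\delta)$. Given the first $s-1$ observations, $(H,\|\cdot\|_s)$ is an RKHS whose kernel is the posterior covariance. The information gain of $x_s,\dots,x_{t'-1}$ under this kernel is $I_{t'}-I_s$.

Apply Lemma 2.1 conditionally in this space, and take a union bound over $s\le T$. With probability at least $1-\delta$, for all $s\le t'\le t$ and all $v\in H$,
$$|(M_{t'}-M_s)(v)|\le a\sqrt{2(I_{t'}-I_s)+2\Lambda}\ \|v\|_{t'} .$$
The case that starts at iteration 1 gives $\|e_s\|_s\le B+a\sqrt{2I_s+2\Lambda}\le\bar b_T$ for all $s\le t$.

Subtract the normal equations (1) at $s$ and $t$, both tested with $v=e_t$:
$$\langle e_s,e_t\rangle_s=\|e_t\|_t^2-(M_t-M_s)(e_t).$$
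Since $\|e_t\|_s\le\|e_t\|_t$,
$$\begin{aligned}
\|e_t-e_s\|_s^2&\le\|e_s\|_s^2+2(M_t-M_s)(e_t)-\|e_t\|_t^2\\
&\le\big(B+a\sqrt{2I_s+2\Lambda}\big)^2+a^2\big(2(I_t-I_s)+2\Lambda\big)\\
&\le\big(B+a\sqrt{2I_t+4\Lambda}\big)^2\le\bar b_T^2 .
\end{aligned}$$
The second line uses $2uv-v^2\le u^2$. Finally, $e_t-e_s=\mu_t-\mu_s$. ∎

## C Proof of Theorem 3.3

**The worst pair.** Write $r=r(S_{T+1})$ and suppose $r>0$. Let $x$ minimize $f$ on $S_{T+1}$, and let $x'$ maximize $f$ on its complement. The $k+1$ inputs of $S_{T+1}\cup\{x'\}$ have values at least $f(x)$, and a symmetric statement holds for $x'$. Also, $\mu_{T+1}(x)\ge\mu_{T+1}(x')$. Therefore
$$f(x)\le f_{(k+1)}\le f_{(k)}\le f(x'),\qquad r=f(x')-f(x)\le|e_{T+1}(x)|+|e_{T+1}(x')| . \tag{7}$$
Breaking ties suitably, $f$ has a top-$k$ set $S^*$ that contains $x'$ but not $x$.

**A late iteration with small variance.** Order a list attaining $\gamma_T$ greedily, by largest posterior variance. The terms of the chain rule are then nonincreasing, so $\gamma_s\ge(s/T)\gamma_T$ for $s\le T$. Together with the concavity of the logarithm, this gives $\bar b_s\ge(s/T)\bar b_T$.

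Hence every $s\in[(1-\eta/4)T,\,T]$ satisfies $\omega_s\ge(1+\eta/2)\bar b_T$, and so $\bar b_T\le(1-\eta/3)\omega_s$. There are at least $\eta T/4$ such iterations. By (2), one of them has
$$w_s^2\le8(1+\lambda)\gamma_T/(\eta T).$$

**Conclusion.** On the event of Lemma 3.2, Lemma 3.1(i) applies at this $s$ to both $f$ and $\mu_{T+1}$, with $\theta=\eta/3$. We have
$$x,x'\in S^*\triangle S_{T+1}\subset(S^*\triangle S_s)\cup(S_{T+1}\triangle S_s).$$
Thus $\sigma_{T+1}\le\sigma_s\le6w_s/\eta$ at both inputs. By (7),
$$r\le12\,\bar b_T\,w_s/\eta\le\Delta_T. \tag{8}$$
∎

## D Properties of the Matérn Space

We have $\|v\|_H=\|Jv\|_2$, where $J$ is the Fourier multiplier $m(\xi)=c(\ell^{-2}+|\xi|^2)^{p/4}$. On the torus, frequency integrals are read as sums.

Fix a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $\{|z|\le1/2\}$ and supported in $\{|z|<1\}$. For $R\le1/4$, let $\chi_{y,R}\triangleq\chi((\cdot-y)/R)$. Scaling gives
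$$\|\chi_{y,R}\|_H\le CR^{-\nu}. \tag{9}$$

**Smoothness.** Let $0<\alpha<\nu$. The Cauchy–Schwarz inequality in frequency gives
$$\begin{aligned}|v(y+u)-v(y)|&\le C\|v\|_H|u|^\alpha&&\text{if }\alpha\le1,\\ |v(y+u)+v(y-u)-2v(y)|&\le C\|v\|_H|u|^\alpha&&\text{if }\alpha\le2.\end{aligned} \tag{10}$$

**Commutator.** Let $\psi=\chi_{y,R}$ and $Qv\triangleq J(\psi v)-\psi Jv$. For every $\varepsilon>0$,
$$|m(\xi+\xi')-m(\xi)|\le\varepsilon m(\xi)+C_\varepsilon|\xi'|^{p/2}.$$
Moreover, $\int|\hat\psi|\le C$ and $\int|\xi'|^{p/2}|\hat\psi(\xi')|\le CR^{-p/2}$. Young's convolution inequality, after rescaling $\varepsilon$, gives the first bound below. The second follows from it and $|\psi|\le1$:
$$\|Qv\|_2\le\varepsilon\|v\|_H+C_\varepsilon R^{-p/2}\|v\|_2,\qquad\|\psi v\|_t\le C\big(\|v\|_t+R^{-p/2}\|v\|_2\big). \tag{11}$$

**Tail.** The function $m^2$ is a symbol of order $p$. Its convolution kernel is therefore smooth away from the origin and bounded by $C|z|^{-d-p}$ [14, Ch. VI, §4]. Periodization gives the same bound on the torus. Hence, if $v,v'\in H$ have supports at positive distance,
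$$|\langle v,v'\rangle_H|\le C\iint\frac{|v(z)|\,|v'(z')|}{|z-z'|^{d+p}}\,dz\,dz' . \tag{12}$$

**Growth of the standard width.** Testing (5) with the bumps in (9) shows that every point of $\Omega$ lies within $CT^{-1/(2\nu)}$ of $\mathcal X$. So for $C\le t\le T$ and $h=t^{-1/p}$, the set $\mathcal X$ contains $N\asymp h^{-d}$ points at mutual distance at least $2h$.

Sample each of them $\lfloor t/N\rfloor\asymp h^{-2\nu}$ times. By (1) and (9), each has variance at least $ch^{2\nu}$ given the observations at the others. Each therefore contributes at least $c$ to the chain rule, and $\gamma_t\ge ct^{d/p}$. Since $b_t\ge B$,
$$b_t\ge c\,t^{d/(2p)}\qquad(1\le t\le T). \tag{13}$$

## E Proof of Lemma 4.1

We use a finite-rank approximation, as in [16]. Let $h\le1$, and cover the ball by at most $C(1+R/h)^d$ cubes of side $h$. Split $v\in H$ at frequency $1/h$. By Cauchy–Schwarz, the high-frequency part is bounded by $Ch^\nu\|v\|_H$. The derivatives of order $j=\lfloor\nu\rfloor+1$ of the low-frequency part are bounded by $Ch^{\nu-j}\|v\|_H$.

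Taking the Taylor polynomial of the low-frequency part on each cube defines a bounded linear map. Its rank is at most $C(1+R/h)^d$, and its uniform error on the ball is at most $Ch^\nu\|v\|_H$.

Decompose $H$ into the null space of this map and its orthogonal complement. Then $K_D=K'+K''$ with both terms positive semidefinite. The matrix $K'$ has rank at most $C(1+R/h)^d$ and norm at most $N$. The diagonal entries of $K''$ are at most $Ch^{2\nu}$. Since $2I(D)\le\log\det(\mathrm{Id}+K'/\lambda)+\operatorname{tr}K''/\lambda$,
$$I(D)\le CL(1+R/h)^d+CNh^{2\nu}.$$
This also holds for $h>1$, because $I(D)\le N/(2\lambda)$.

For (i), take $h=(R^d/N)^{1/p}$. For (ii), take $h=cw^{1/\nu}$ with $c$ small. By (2), the second term is then at most $I(D)/2$. ∎

## F Proof of Lemma 4.2

**The event.** For every dyadic scale $2^{-j}\in[T^{-1/\nu}/2,\,1]$, take the balls of radius $3\cdot2^{-j}$ centered on a $2^{-j}$-net of $\Omega$. This gives at most $CT^C$ balls. For $y\in\Omega$ and $T^{-1/\nu}\le R\le1$, one of them contains $\mathbb B(y,R)$ and is contained in $\mathbb B(y,4R)$.

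Apply Lemma 2.1 to all these balls with total failure probability $\delta$, and let $\mathcal E$ be the intersection of the resulting event with (3). By (1), on $\mathcal E$, every $v$ supported in $\mathbb B(y,R)$ satisfies
$$|\langle e_t,v\rangle_t|\le C\,\Gamma(R)\,\|v\|_t,\qquad\Gamma(R)\triangleq\sqrt{L+I_t(\mathbb B(y,4R))}. \tag{14}$$
The rest of the proof is deterministic.

**Local energies.** Write $e=e_t$ and assume $\varepsilon_0\le1$. Define
$$E(R)\triangleq\|\chi_{y,R}\,e\|_t,\qquad A\triangleq\sup_{\rho\le R\le\rho_0}(\rho/R)^{d/2}E(R).$$
By (11), $A$ is finite, and $E(R)\le C\|e\|_t$ for $R\in[\rho_0/4,\rho_0]$. By (1) and (6), if $v$ is supported in $\mathbb B(y,R)$ with $\rho\le R\le\rho_0$, then
$$\|v\|_\infty\le\varepsilon_0R^\nu\|v\|_t,\qquad R^{-p/2}\|v\|_2\le C\varepsilon_0\|v\|_t . \tag{15}$$

Let $\rho\le R\le\rho_0/4$, $\psi=\chi_{y,R}$ and $v=\chi_{y,4R}\,e$, so that $\psi v=\psi e$. The sums over the sampling inputs in $\|\psi e\|_t^2$ and $\langle e,\psi^2e\rangle_t$ coincide. Hence
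$$E(R)^2=\langle e,\psi^2e\rangle_t+\big(\|\psi v\|_H^2-\langle v,\psi^2v\rangle_H\big)-\langle e-v,\psi^2e\rangle_H .$$
We bound the absolute values of the three terms.

*First term.* By (11) and (15), $\|\psi^2e\|_t\le CE(R)$. By (14), the term is at most $C\,\Gamma(R)E(R)$.

*Second term.* It equals $\langle Qv,J(\psi v)\rangle_{L^2}-\langle Jv,Q(\psi v)\rangle_{L^2}$. By (11) and (15), it is at most
$$C(\varepsilon+C_\varepsilon\varepsilon_0)E(4R)E(R).$$

*Third term.* The function $e-v$ vanishes on $\mathbb B(y,2R)$ and is bounded in absolute value by $|e|$. By (12) and (15), the term is at most
$$C\varepsilon_0R^{d+\nu}E(R)\int_{|z-y|\ge2R}\frac{|e(z)|}{|z-y|^{d+p}}\,dz .$$
For $u=|z-y|\in[2R,\rho_0/2]$, (1) and (6) give
$$|e(z)|\le\sigma_t(z)E(2u)\le Cu^\nu(u/\rho)^{d/2}A.$$
For larger $u$, we use $|e(z)|\le\|e\|_t$. The integral is thus at most $CA\rho^{-d/2}R^{-\nu-d/2}+C\|e\|_t$.

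**Absorption.** Dividing by $E(R)$ when it is nonzero, we obtain
$$(\rho/R)^{d/2}E(R)\le C(\rho/R)^{d/2}\Gamma(R)+C(\varepsilon+C_\varepsilon\varepsilon_0)A+C\rho^{d/2}\|e\|_t .$$
The last term alone covers $R\in[\rho_0/4,\rho_0]$. Choose $\varepsilon$, and then $\varepsilon_0$, so that the coefficient of $A$ is at most $1/2$. Taking the supremum over $R$ gives
$$A\le C\sup_{R\ge\rho}(\rho/R)^{d/2}\Gamma(R)+C\rho^{d/2}\|e\|_t .$$
By (3), $\|e\|_t\le C\,\Gamma(\sqrt d)$, so the last term is dominated by the supremum. Finally, $|e(y)|\le\sigma_t(y)E(\rho)\le\sigma_t(y)A$. ∎

## G Proofs of Theorem 4.3 and Corollary 4.4

We work on $\mathcal E$ and, in case (b), also on the event of Lemma 3.2. Write $r=r(S_{T+1})$ and suppose $r>0$. Let $(x,x')$ be the pair in (7). By Lemma 4.1(i) and (13), for $t\le T$,
$$\gamma_t\le CL\,t^{d/p},\qquad\omega_t\ge c\,t^{d/(2p)}. \tag{16}$$

Sections G.1 and G.2 establish the following two properties, for a constant $\theta>0$ and some $t_0\le CL^C$. We may assume $T\ge2t_0$.

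- **(P1)** $|e_i|\le(1-\theta)\omega_i\sigma_i$ on $\mathcal X$ for all $i\in[t_0,T]$.
- **(P2)** Some $s\in[T/2,T]$ satisfies $w_s\le C\sqrt L\,T^{-\nu/p}$ and $r\le C_1\omega_sw_s$, for a constant $C_1$.

### G.1 The Cube

(P1) follows from (3), with $t_0=1$ and $\theta=\eta/2$. (P2) holds for the iteration $s$ chosen in Appendix C, by (8) and (16).

By (7) and (8), both $f(x)$ and $f(x')$ are within $\Delta_T$ of $f_{(k)}$. The margin assumption then places the balls of radius $\rho_0$ around $x$ and $x'$ inside $\Omega$.

### G.2 The Torus

Here the width may equal $b_t$, so the slack in (P1) has to be proved. Let $t_0=CL^C$ with $C$ sufficiently large, and let $t_0\le t\le T+1$.

**Step 1: every small ball is sampled often.** By (2) and (16), some $s\in[t/2,\,t-1]$ has $w_s\le C\sqrt L\,t^{-\nu/p}$. Let $z\in\mathcal X$. Apply (4) to $z$ and any input on the other side of the cut. At that other input, use $|e_s|\le\omega_s\sigma_s$. Since $|f|\le B$,
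$$\omega_s\sigma_s(z)\le|e_s(z)|+2B+2\omega_sw_s . \tag{17}$$

Put $q_0=\min\{\nu,d/2\}/p$ and $R=t^{-q_0/(4\nu)}$. Suppose that $\mathbb B(z,4R)$ contains at most $R^{-2\nu}$ of the inputs $x_1,\dots,x_{s-1}$. Let $v=\chi_{z,R}/\|\chi_{z,R}\|_s$. By (1) and (9),
$$cR^\nu\le v(z)\le\sigma_s(z)\le1.$$
By (14) and Lemma 4.1(i), $|\langle e_s,v\rangle_s|\le C\sqrt L$.

On the $\langle\cdot,\cdot\rangle_s$-orthogonal complement of $v$, evaluation at $z$ has norm
$$\sqrt{\sigma_s(z)^2-v(z)^2}\le\sigma_s(z)-v(z)^2/2.$$
Decomposing $e_s$ along $v$ and using $\|e_s\|_s\le\omega_s$, we get
$$|e_s(z)|\le C\sqrt L+\omega_s\big(\sigma_s(z)-v(z)^2/2\big).$$
Substituting this into (17) gives
$$t^{-q_0/2}=R^{2\nu}\le C\big(\sqrt L/\omega_s+w_s\big)\le C\sqrt L\,t^{-q_0},$$
which is false for $t\ge t_0$. Hence every ball $\mathbb B(z,4R)$ with $z\in\mathcal X$ contains more than $R^{-2\nu}$ of the inputs $x_1,\dots,x_{t-1}$.

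**Step 2: the variance is uniformly small.** For any $v\in H$, one of the sampling inputs in such a ball satisfies $|v(x_i)|\le\sqrt\lambda\,R^\nu\|v\|_t$. Combine this with (5) and with the first bound in (10), taken with exponent $\min\{\nu,1\}/2$. By (1),
$$\sup_\Omega\sigma_t\le Ct^{-c_1}$$
for a constant $c_1\in(0,1/2)$.

**Step 3: the intervals have slack.** Condition (6) now holds at every $y\in\Omega$ with $\rho=Ct^{-c_1/\nu}$. Lemmas 4.2 and 4.1(i) give
$$|e_t|\le C\sqrt L\ t^{(1-2c_1)d/(2p)}\,\sigma_t .$$
By (16) and $t\ge t_0$, it follows that
$$|e_t|\le\omega_i\sigma_t/16\qquad\text{for all }i\in[t/4,\,T]. \tag{18}$$
Taking $i=t$ proves (P1) with $\theta=1/2$.

For (P2), use (2) and (16) to choose $s\in[T/2,T]$ with $w_s\le C\sqrt L\,T^{-\nu/p}$. Lemma 3.1(ii) with $g=f$, together with (7), gives $\sigma_s\le4w_s+2r/\omega_s$ at both $x$ and $x'$. By (7), and by (18) with $t=T+1$ and $i=s$,
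$$r\le\omega_sw_s/2+r/4.$$
Hence $r\le\omega_sw_s$.

### G.3 The Error at the Worst Pair

Both cases now proceed in the same way. By (7), some $y\in\{x,x'\}$ has $|e_{T+1}(y)|\ge r/2$. Define
$$Z\triangleq|e_{T+1}(y)|/\sigma_{T+1}(y),\qquad\text{so that}\qquad r\le2Z\sigma_{T+1}(y).$$
Testing (1) with $\kappa(z,\cdot)$ shows that $\sigma_i(z)\ge(1+i/\lambda)^{-1/2}$ for every $z$. In particular, $Z$ is well defined and $w_i\ge c\,i^{-1/2}$.

**Step 1: the variance around $y$.** We claim that for $t_0\le i\le T$ and $z\in\mathbb B(y,\rho_0)$,
$$\sigma_{T+1}(z)\le\sigma_i(z)\le C\Big(w_i+\frac{r+|z-y|^\alpha}{\omega_i}\Big). \tag{19}$$

By (7), $f(y)$ is within $r$ of both $f_{(k)}$ and $f_{(k+1)}$. By (P1), Lemma 3.1(ii) applies with $g=f$. Use it at the input of $\mathcal X$ that approximates $z$ in (5). Passing from that input to $z$ changes $\sigma_i$ by at most $T^{-1/2}\le Cw_i$, and changes $f$ by at most $BT^{-1/2}\le C\omega_iw_i$. Therefore
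$$\sigma_i(z)\le C\Big(w_i+\frac{r+|f(z)-f(y)|}{\omega_i}\Big).$$

If $\alpha\le1$, the first bound in (10) proves (19). If $k=1$, then $f\le f(y)+r+BT^{-1/2}$ on $\Omega$. Apply this at $z$ and at $2y-z$, and use the second bound in (10). This gives
$$|f(z)-f(y)|\le r+BT^{-1/2}+C|z-y|^\alpha,$$
which again proves (19).

**Step 2: two kinds of iterations.** Call $i\le T$ *regular* if $i\ge t_0$ and $r\le C_1\omega_iw_i$. The iteration $s$ in (P2) is regular. Let $w$ be the minimum of $w_i$ over the regular iterations, attained at $i^*$. For every regular $i$, (19) becomes
$$\sigma_{T+1}(z)\le C\big(w_i+|z-y|^\alpha/\omega_i\big). \tag{20}$$
In particular, $\sigma_{T+1}(y)\le Cw$.

If $i\ge t_0$ is not regular, (19) at $z=y$ gives
$$\sigma_{T+1}(y)\le Cr/\omega_i\le CZ\sigma_{T+1}(y)/\omega_i,$$
so $\omega_i\le CZ$. By (16), the number $N_0$ of iterations that are not regular satisfies
$$N_0\le t_0+CZ^{2p/d}. \tag{21}$$

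**Step 3: the radius.** We choose a scale $h$ and a regular iteration $i$ as follows.

- If $2\nu\ge d$, let $h=L^{1/(2\nu)}T^{-1/p}$ and $i=s$. Then $1/\omega_i\le CT^{-(\nu-\alpha)/p}\le Ch^{\nu-\alpha}$.
- If $2\nu<d$, let $h=w^{1/\nu}$ and $i=i^*$. Since $w\ge c\,i^{-1/2}$, we have $1/\omega_i\le C\,i^{-(\nu-\alpha)/(2\nu)}\le Ch^{\nu-\alpha}$.

In both cases,
$$w\le w_i\le Ch^\nu,\qquad h^\nu\le C\sqrt L\,T^{-\nu/p}.$$
By (20), $\sigma_{T+1}(z)\le C(h^\nu+|z-y|^\alpha h^{\nu-\alpha})$ on $\mathbb B(y,\rho_0)$. Because $\alpha<\nu$, condition (6) holds with $\rho=C_2h$ for a large constant $C_2$. The assumption $T\ge CL^C$ ensures $T^{-1/\nu}\le\rho\le\rho_0$.

**Step 4: the normalized error.** Split the sampling inputs in $\mathbb B(y,R)$ into those from regular iterations and the rest. Subadditivity and the two parts of Lemma 4.1 give
$$I_{T+1}(\mathbb B(y,R))\le CL\Big[(1+R/w^{1/\nu})^d+(N_0R^{2\nu})^{d/p}\Big].$$
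The right-hand side divided by $R^d$ is nonincreasing in $R$. Lemma 4.2 and (21) therefore yield
$$Z^2\le CL\Big[(h/w^{1/\nu})^d+(t_0\rho^{2\nu})^{d/p}+Z^2\rho^{2\nu d/p}\Big].$$

We have $\rho^{2\nu}\le CL\,T^{-2\nu/p}$ and $T\ge CL^C$. Hence $t_0\rho^{2\nu}\le1$, and the coefficient of $Z^2$ on the right is at most $1/2$. Since $h/w^{1/\nu}\ge c$, we obtain $Z\le C\sqrt L\,(h/w^{1/\nu})^{d/2}$. Thus
$$r\le2Z\sigma_{T+1}(y)\le C\sqrt L\;h^\nu\,(w/h^\nu)^{1-d/(2\nu)} .$$

If $2\nu\ge d$, the last factor is bounded because $w\le Ch^\nu$. If $2\nu<d$, it equals 1. In both cases,
$$r\le C\sqrt L\,h^\nu\le CL\,T^{-\nu/p}.$$
∎

### G.4 Proof of Corollary 4.4

Let $\bar\alpha=1$ in the first case and $\bar\alpha=2$ in the second, so that $\nu\le\min\{2\bar\alpha,\ \bar\alpha+d/2\}$. By (13), it suffices to find an admissible $\alpha$ with $q\le d/(2p)$.

If $\nu\le\bar\alpha$, take $\alpha<\nu$ close enough to $\nu$. Otherwise take $\alpha=\bar\alpha$. If $2\nu\ge d$, then $\nu-\alpha\le d/2$ gives $q\le d/(2p)$. If $2\nu<d$, then $\nu\le2\alpha$ gives $q\le1/4<d/(2p)$. ∎

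## H Lower Bound in Remark 4.5

Let $h=T^{-1/p}$, with $T$ sufficiently large. As in Appendix D, choose $N\ge\max\{4,\,ch^{-d}\}$ inputs $z_j\in\mathcal X$ at mutual distance at least $2h$. Consider the $2N$ functions $\pm\tau\chi_{z_j,h}$, where $\tau=c_2h^\nu$. By (9), their norms are at most $B$ when $c_2$ is small.

Fix a set $S$ of size $k$. The supports of the bumps are disjoint, so for all but at most two indices $j$, both $S$ and its complement contain an input outside the $j$-th support. For such $j$, the set $S$ has regret at least $\tau$ for the positive bump if $z_j\notin S$, and for the negative bump if $z_j\in S$. Thus every output has regret at least $\tau$ for at least a quarter of the $2N$ functions.

Now run any algorithm with $f=0$. The Kullback–Leibler divergence from this run to the run under a bump, averaged over the $2N$ functions, is at most
$$T\tau^2/(2\varsigma^2N)\le Cc_2^2.$$
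For small $c_2$, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/8$. Hence, for one of these functions, the regret is at least $\tau$ with probability at least $1/8$. ∎
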